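\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bbm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\1}{\mathbf{1}}
\newcommand{\ind}[1]{\mathbbm{1}_{\{#1\}}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\me}{\mathrm{e}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathcal{R}}
\DeclareMathOperator{\prob}{P}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\V}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\CSDP}{CSDP}

\title{Semi-Supervised Clustering of Sparse Graphs:\\ Short Proofs by Counting Ties and Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
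\maketitle

\begin{abstract}
In the sparse stochastic block model with two communities, the graph alone does not allow weak recovery below the Kesten-Stigum threshold. Sheng and Strohmer proved that the threshold disappears once a positive fraction of the labels is revealed: a majority vote of the revealed neighbors always beats chance. They also proved that a constrained semidefinite program detects the communities when enough labels are revealed. We give short proofs of both theorems, with better constants. The first follows from a telescoping sum, which expresses the advantage of the vote as an expected number of ties. The second follows from placing the value of the program between two signed edge counts, with no use of Grothendieck's inequality. The only outside tools are the inequalities of Hoeffding and Chebyshev.
\end{abstract}

\section{Introduction}
A few known labels can turn an impossible clustering problem into an easy one. This section recalls the setting in which this happens and the work that led to it.

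\subsection{Clustering on Sparse Graphs}
The stochastic block model (SBM) of \citet{HLL} is the standard test case for community detection. In its simplest version, $n$ vertices are split into two hidden communities of equal size. Two vertices are joined with probability $a/n$ if they share a community and with probability $b/n$ if they do not. The constants $a$ and $b$ determine the average degree and the \emph{signal-to-noise ratio},
\[
d=\frac{a+b}{2},\qquad \mathrm{SNR}=\frac{(a-b)^2}{2(a+b)}.
\]
A positive fraction of the vertices is isolated, so the natural goal is \emph{weak recovery}, that is, a labeling whose correlation with the truth stays away from zero. \citet{DKMZ} predicted that this is possible exactly when $\mathrm{SNR}>1$, the Kesten-Stigum threshold. Impossibility was proved by \citet{MNS15}, and achievability by \citet{Mas} and \citet{MNS18}. Semidefinite programs (SDPs) were analyzed in this regime by \citet{GV}, through Grothendieck's inequality, and by \citet{MS}, who showed that they approach the threshold when $d$ is large.

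\subsection{Semi-Supervised Learning}
Suppose now that a fraction $\rho$ of the labels is observed together with the graph. \citet{ZMZ} studied the resulting phase diagram by the cavity method. \citet{KMS} showed that, for two communities, a vanishing $\rho$ does not help below the threshold. The optimality of local belief propagation with side information was studied by \citet{MX} and settled for two communities by \citet{YP}.

The work closest to ours is that of \citet{SS}. Their main theorem says that for every fixed $\rho>0$ and every $\mathrm{SNR}>0$, one round of majority voting achieves weak recovery. Their second theorem says that an SDP constrained by the revealed labels distinguishes the SBM from the Erd\H{o}s--R\'enyi model (ERM) when $\rho$ is close enough to $1$. The formulation, the two algorithms and the qualitative statements below are taken from their paper.

\section{Our Results}\label{sec:results}
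Our aim is to prove both theorems of \citet{SS}, explicit constants included, by arguments that can be checked at a glance. We begin with the model.

\begin{definition}[Semi-supervised planted bisection model]
Let $n$ be even, let $p,q,\rho\in[0,1]$, and put $m=2\lfloor\rho n/2\rfloor$. A sample from $\G(n,p,q,\rho)$ is generated in three steps.
\begin{itemize}
\item Draw the labels $x\in\{1,-1\}^n$ uniformly subject to $\sum_i x_i=0$.
\item Draw the revealed set $\R\subseteq[n]$ uniformly subject to $|\R|=m$ and $\sum_{i\in\R}x_i=0$.
\item Given $x$ and $\R$, join each pair of distinct vertices $i,j$ independently, with probability $p$ if $x_i=x_j$ and $q$ otherwise.
\end{itemize}
One observes the adjacency matrix $A$ and the vector $\tilde x$ that equals $x$ on $\R$ and $0$ elsewhere.
\end{definition}

The \emph{1-neighbors census method} labels each unrevealed vertex by the majority of its revealed neighbors. It is scored by its overlap $\Theta$ on the unrevealed vertices:
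\[
\hat x_v=\sgn\Big(\sum_{u\in\R}A_{vu}x_u\Big),\qquad
\Theta=\frac{1}{n-m}\Big|\sum_{v\notin\R}x_v\hat x_v\Big|.
\]
Ties may be broken by independent fair coins or left as $\hat x_v=0$. Our proof covers both conventions.

\begin{theorem}\label{thm:census}
Let $a,b\geq0$ with $a\neq b$, and let $0<\rho<1$. Under $\G(n,a/n,b/n,\rho)$, for every even $n\geq a+b$ and every $\epsilon>0$,
\begin{equation}\label{eq:main}
\prob(\Theta\geq\gamma_n-\epsilon)\geq1-\me^{-\epsilon^2(1-\rho)n/2},
\qquad\text{where }\ \gamma_n=\frac{|a-b|}{a+b}\big(1-\me^{-dm/n}\big).
\end{equation}
In particular, for all sufficiently large $n$,
\begin{equation}\label{eq:SS}
\prob\Big(\Theta\geq\frac\delta2\Big)\geq1-\me^{-\delta^2(1-\rho)n/8},
\qquad\text{where }\ \delta=\frac{\rho|a-b|}{2\me^{\rho(a+b)}}.
\end{equation}
Hence the census achieves weak recovery whenever $\rho$ and $\mathrm{SNR}$ are positive.
\end{theorem}

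Inequality \eqref{eq:SS} is the quantitative form of the main theorem of \citet{SS}. The bound \eqref{eq:main} is stronger. It is non-asymptotic, and its constant increases with $\rho$, whereas $\delta$ is exponentially small when $\rho d$ is large.

For the second theorem, let $a>b$. We write $\prob_0$ for the ERM $\G(n,d/n,d/n,\rho)$ and $\prob_1$ for the SBM $\G(n,a/n,b/n,\rho)$. A test $T=T(A,\tilde x)\in\{0,1\}$ \emph{succeeds} if $\prob_0(T=1)+\prob_1(T=0)\to0$. The \emph{constrained SDP} and its test are
\begin{gather*}
\CSDP(M)=\max\big\{\la M,X\ra:\ X\succeq0,\ \ X_{ii}=1\ \forall i\in[n],\ \ X_{ij}=x_ix_j\ \forall i,j\in\R\big\},\\
T_\Delta=\ind{\CSDP(\tilde A)\,\geq\, n[(a-b)/2-\Delta]},\qquad \tilde A=A-\frac dn\1\1^\top .
\end{gather*}

\begin{theorem}\label{thm:CSDP}
Let $a>b\geq0$ and $0<\rho\leq1$. The test $T_\Delta$ succeeds whenever
\begin{equation}\label{eq:cond}
0<\Delta<d\rho^2-b.
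\end{equation}
In particular, it succeeds with $\Delta=\frac{a-b}{40}$ for all $\rho\geq\rho_0=1-\frac{a-b}{30(1+d)}$.
\end{theorem}

The last sentence is the second theorem of \citet{SS}, with the constants from their proof. Condition \eqref{eq:cond} can be met as soon as $\rho>\sqrt{b/d}$.

\begin{remark}
Take $a=5$ and $b=2$, so that $\mathrm{SNR}\approx0.64$. At $\rho=1/2$ we have $\lim\gamma_n\approx0.354$, against $\delta\approx0.023$. For the test we have $\sqrt{b/d}\approx0.756$, against $\rho_0\approx0.978$.
\end{remark}

\subsection{Proof Techniques}
As \citet{SS} observed, the votes at different unrevealed vertices are independent. The difficulty in Theorem~\ref{thm:census} is therefore to show that the advantage of a single vote does not vanish as $n\to\infty$. They expand this advantage as a double sum of binomial probabilities, rearrange the sum, and estimate its powers and binomial coefficients.

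We never write down the distribution of the vote. Instead we count the ballots one pair of voters at a time and watch who leads. The lead changes only when a tie is broken or created. By symmetry, the steps that create a tie contribute nothing on average, and each step taken from a tie contributes $(a-b)/n$. So the advantage is exactly $(a-b)/n$ times the expected number of ties.

This formula has antecedents. For two binomial variables it is equivalent to equation (18) of \citet{AWW}, which is written in Legendre polynomials and was obtained with Zeilberger's algorithm. We prove it directly. Adding voters two at a time is a classical approach to Condorcet's jury theorem (see \citealp{GOF} for that subject), and our symmetry step is the one used in martingale proofs of the ballot theorem. Writing the vote as a sum over pairs is also standard; see \citet{FN} for the regime of logarithmic degree.

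The difficulty in Theorem~\ref{thm:CSDP} is the upper bound under the ERM. The original proof merges the revealed vertices through a Burer-Monteiro factorization and splits the resulting matrix in two. One part is handled by Grothendieck's inequality, Bernstein's inequality and a union bound over all pairs of sign vectors, and the other by a law of large numbers for triangular arrays. We replace all of these steps by one entrywise comparison: the centering term can only lower the objective, and no entry of a feasible matrix exceeds $1$. For the lower bound under the SBM we keep their witness $xx^\top$.

\subsection{Outline}
Section~\ref{sec:census} proves Theorem~\ref{thm:census}. Section~\ref{sec:SDP} proves Theorem~\ref{thm:CSDP} and shows that the two models are distinguishable for every $\rho>0$. These sections can be read independently. Section~\ref{sec:conclusion} concludes.

\subsection{Notation}
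We write $[n]=\{1,\dots,n\}$, $\1$ for the all-ones vector, $\la M,X\ra=\sum_{i,j}M_{ij}X_{ij}$, and $\sgn0=0$. Limits are taken as $n\to\infty$ with $a,b,\rho$ fixed. In all proofs we condition on $x$ and $\R$, so that the $A_{ij}$ with $i<j$ are independent Bernoulli variables. The resulting bounds do not depend on $x$ or $\R$, and so they also hold unconditionally.

\section{Census Method}\label{sec:census}
We first compute the expected sign of a random walk, and then recognize the census as such a walk.

\subsection{Counting Ties}

\begin{lemma}\label{lem:ties}
Let $Z_1,\dots,Z_k$ be i.i.d.\ with values in $\{-1,0,1\}$ and mean $\mu$. Put $S_0=0$ and $S_j=Z_1+\dots+Z_j$. Then
\[
\E\sgn S_k=\mu\sum_{j=0}^{k-1}\prob(S_j=0).
\]
\end{lemma}

\begin{proof}
The sign of the walk changes only when the walk leaves or enters $0$, and then it changes by the step taken:
\[
\sgn S_j-\sgn S_{j-1}=Z_j\ind{S_{j-1}=0}+Z_j\ind{S_j=0}.
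\]
The first term on the right has mean $\mu\prob(S_{j-1}=0)$, by independence. The second has mean $0$, because the numbers $\E[Z_i\ind{S_j=0}]$, $1\le i\leq j$, are equal by symmetry and add up to $\E[S_j\ind{S_j=0}]=0$. Now sum over $j=1,\dots,k$.
\end{proof}

\subsection{Majority of 1-Neighbors}
To pass from one vertex to the overlap we use a textbook inequality.

\begin{lemma}[{\citealp[Theorem 2]{Hoe}}]\label{lem:hoeffding}
If $\bar Y$ is the average of $N$ independent random variables with values in $[-1,1]$, then $\prob(\bar Y\leq\E\bar Y-\epsilon)\leq\me^{-\epsilon^2N/2}$ for every $\epsilon>0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:census}]
Fix $v\notin\R$ and put $k=m/2$. List the revealed vertices as $u_1,\dots,u_k$ in the community of $v$ and $w_1,\dots,w_k$ in the other one. The variables $Z_j=A_{vu_j}-A_{vw_j}$ are i.i.d.\ with mean $(a-b)/n$, and their sum is $S_k=x_v\sum_{u\in\R}A_{vu}x_u$. A tie-breaking coin has mean zero, so $\E[x_v\hat x_v]=\E\sgn S_k$.

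Each $Z_j$ vanishes with probability at least $1-\frac{a+b}n$, so $\prob(S_j=0)\geq(1-\frac{a+b}n)^j$. Setting $Y_v=\sgn(a-b)\,x_v\hat x_v$, we get from Lemma~\ref{lem:ties}
\begin{equation}\label{eq:adv}
\E Y_v\ \geq\ \frac{|a-b|}{n}\sum_{j=0}^{k-1}\Big(1-\frac{a+b}{n}\Big)^j
=\frac{|a-b|}{a+b}\bigg[1-\Big(1-\frac{a+b}{n}\Big)^k\bigg]\ \geq\ \gamma_n .
\end{equation}
The variable $Y_v$ depends only on the edges between $v$ and $\R$ and on the coin of $v$. Hence the $Y_v$, $v\notin\R$, are independent. There are $n-m\geq(1-\rho)n$ of them, and $\Theta$ is at least their average. Lemma~\ref{lem:hoeffding} now gives \eqref{eq:main}.

Finally, $1-\me^{-t}\geq t\me^{-t}$ shows that $\lim\gamma_n\geq\frac12\rho|a-b|\me^{-\rho d}>\delta$. So $\gamma_n\geq\delta$ for large $n$, and taking $\epsilon=\delta/2$ gives \eqref{eq:SS}.
\end{proof}

\begin{remark}
Little is lost in \eqref{eq:adv}. Its first inequality is an equality when $b=0$. For general $a$ and $b$, Lemma~\ref{lem:ties} also gives $\E Y_v\leq\rho|a-b|/2$, which agrees with $\lim\gamma_n$ to first order as $\rho\to0$.
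\end{remark}

\begin{remark}
The proof in the arXiv version of \citet{SS} uses binomials with $\rho n$ trials, although each community has only $\rho n/2$ revealed vertices. With the latter count it yields $\frac14\rho(a-b)\me^{-\rho d}$, which is less than $\delta$ when $\rho d<\ln2$. Theorem~\ref{thm:census} confirms that their stated constant $\delta$ is valid in all cases.
\end{remark}

\section{Semi-Supervised SDP}\label{sec:SDP}
We bound the value of the program on both sides by linear functions of $A$. The testing problem then reduces to computing two expectations.

\subsection{Counting Edges}
Define the $n\times n$ matrix $W$ by
\[
W_{ij}=\begin{cases}x_ix_j&\text{if } i,j\in\R,\\ 1&\text{otherwise.}\end{cases}
\]

\begin{lemma}\label{lem:sandwich}
For every graph, $\ \la A,xx^\top\ra\leq\CSDP(\tilde A)\leq\la A,W\ra$.
\end{lemma}

\begin{proof}
The matrix $xx^\top$ is feasible and $\1^\top x=0$, which gives the lower bound. A feasible $X$ is positive semidefinite with unit diagonal, so $\1^\top X\1\geq0$ and all its entries are at most $1$. Together with the constraints on $\R$, this gives $X_{ij}\leq W_{ij}$ for all $i,j$. Since $A$ has nonnegative entries,
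\[
\la\tilde A,X\ra=\la A,X\ra-\frac dn\,\1^\top X\1\leq\la A,W\ra.\qedhere
\]
\end{proof}

\subsection{Semi-Supervised Detectability}

\begin{lemma}\label{lem:cheb}
Let $M$ be a symmetric matrix with entries in $[-1,1]$ that depends only on $x$ and $\R$. Under both $\prob_0$ and $\prob_1$, we have $\frac1n\big(\la A,M\ra-\E\la A,M\ra\big)\to0$ in probability.
\end{lemma}

\begin{proof}
All edge probabilities are at most $a/n$, so $\V\la A,M\ra=4\sum_{i<j}M_{ij}^2\V A_{ij}\leq2an$. Apply Chebyshev's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:CSDP}]
Each vertex has $n/2-1$ other vertices in its own community and $n/2$ in the opposite one. So under $\prob_1$,
\[
\frac1n\E\la A,xx^\top\ra=\Big(\frac n2-1\Big)\frac an-\frac n2\cdot\frac bn\ \longrightarrow\ \frac{a-b}2 .
\]
The entries of $W$ on $\R\times\R$ add up to $(\sum_{i\in\R}x_i)^2=0$, and its other $n^2-m^2$ entries equal $1$. Removing the diagonal, we get under $\prob_0$
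\[
\frac1n\E\la A,W\ra=\frac{d}{n^2}\,(n^2-m^2-n)\ \longrightarrow\ d(1-\rho^2).
\]
Since $\frac{a-b}2=d-b$, condition \eqref{eq:cond} says exactly that
\[
d(1-\rho^2)<\frac{a-b}2-\Delta<\frac{a-b}2 .
\]
By Lemmas~\ref{lem:sandwich} and~\ref{lem:cheb}, both $\prob_0(T_\Delta=1)$ and $\prob_1(T_\Delta=0)$ tend to $0$.

For the last claim, $\rho\geq\rho_0$ implies $d(1-\rho^2)\leq2d(1-\rho)\leq\frac{a-b}{15}<\frac{a-b}2-\frac{a-b}{40}$.
\end{proof}

Lemma~\ref{lem:cheb} also gives the non-contiguity corollary of \citet{SS}, by a test that reads only the edges inside $\R$.

\begin{corollary}
For all $a>b\geq0$ and $0<\rho\leq1$, the test $\ind{\tilde x^\top A\tilde x\,\geq\,\rho^2(a-b)n/4}$ succeeds. In particular, $\prob_0$ and $\prob_1$ are not mutually contiguous.
\end{corollary}

\begin{proof}
Under $\prob_1$, the mean of $\frac1n\tilde x^\top A\tilde x$ is $\frac mn\big[(\frac m2-1)\frac an-\frac m2\cdot\frac bn\big]$, which tends to $\rho^2(a-b)/2$. Under $\prob_0$ it is $-md/n^2$, which tends to $0$. Apply Lemma~\ref{lem:cheb} with $M=\tilde x\tilde x^\top$.
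\end{proof}

\section{Conclusion}\label{sec:conclusion}
Both algorithms cross the Kesten-Stigum threshold for elementary reasons. The census gains $(a-b)/n$ at every tie, and in a sparse graph the count is tied for order $n$ steps on average. The constrained SDP separates the two models because, under the ERM, the edges between revealed vertices cancel in the objective.

We do not claim that the condition $\rho>\sqrt{b/d}$ is sharp, since the upper bound in Lemma~\ref{lem:sandwich} gives full weight to every edge with an unrevealed endpoint. Our argument leaves open whether the value of the constrained SDP, compared with a different threshold, separates the two models for every $\rho>0$.

\begin{thebibliography}{99}

\bibitem[Addona et~al.(2011)]{AWW}
V.~Addona, S.~Wagon, and H.~Wilf.
How to lose as little as possible.
\emph{Ars Mathematica Contemporanea}, 4:29--62, 2011. Equation numbers refer to arXiv:1002.1763.

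\bibitem[Decelle et~al.(2011)]{DKMZ}
A.~Decelle, F.~Krzakala, C.~Moore, and L.~Zdeborov\'a.
Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications.
\emph{Physical Review E}, 84:066106, 2011.

\bibitem[Fraiman and Nisenzon(2024)]{FN}
N.~Fraiman and M.~Nisenzon.
Semi-supervised community detection via quasi-stationary distributions.
arXiv:2412.09793, 2024.

\bibitem[Grofman et~al.(1983)]{GOF}
B.~Grofman, G.~Owen, and S.~L. Feld.
Thirteen theorems in search of the truth.
\emph{Theory and Decision}, 15:261--278, 1983.

\bibitem[Gu\'edon and Vershynin(2016)]{GV}
O.~Gu\'edon and R.~Vershynin.
Community detection in sparse networks via Grothendieck's inequality.
\emph{Probability Theory and Related Fields}, 165:1025--1049, 2016.

\bibitem[Hoeffding(1963)]{Hoe}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

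\bibitem[Holland et~al.(1983)]{HLL}
P.~W. Holland, K.~B. Laskey, and S.~Leinhardt.
Stochastic blockmodels: First steps.
\emph{Social Networks}, 5:109--137, 1983.

\bibitem[Kanade et~al.(2016)]{KMS}
V.~Kanade, E.~Mossel, and T.~Schramm.
Global and local information in clustering labeled block models.
\emph{IEEE Transactions on Information Theory}, 62:5906--5917, 2016.

\bibitem[Massouli\'e(2014)]{Mas}
L.~Massouli\'e.
Community detection thresholds and the weak Ramanujan property.
In \emph{Proceedings of STOC}, 2014.

\bibitem[Montanari and Sen(2016)]{MS}
A.~Montanari and S.~Sen.
Semidefinite programs on sparse random graphs and their application to community detection.
In \emph{Proceedings of STOC}, 2016.

\bibitem[Mossel et~al.(2015)]{MNS15}
E.~Mossel, J.~Neeman, and A.~Sly.
Reconstruction and estimation in the planted partition model.
\emph{Probability Theory and Related Fields}, 162:431--461, 2015.

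\bibitem[Mossel et~al.(2018)]{MNS18}
E.~Mossel, J.~Neeman, and A.~Sly.
A proof of the block model threshold conjecture.
\emph{Combinatorica}, 38:665--708, 2018.

\bibitem[Mossel and Xu(2015)]{MX}
E.~Mossel and J.~Xu.
Local algorithms for block models with side information.
arXiv:1508.02344, 2015.

\bibitem[Sheng and Strohmer(2024)]{SS}
J.~Sheng and T.~Strohmer.
Semi-supervised clustering of sparse graphs: Crossing the information-theoretic threshold.
\emph{Journal of Machine Learning}, 3:64--106, 2024. arXiv:2205.11677.

\bibitem[Yu and Polyanskiy(2022)]{YP}
Q.~Yu and Y.~Polyanskiy.
Ising model on locally tree-like graphs: Uniqueness of solutions to cavity equations.
arXiv:2211.15242, 2022.

\bibitem[Zhang et~al.(2014)]{ZMZ}
P.~Zhang, C.~Moore, and L.~Zdeborov\'a.
Phase transitions in semisupervised clustering of sparse networks.
\emph{Physical Review E}, 90:052802, 2014.

\end{thebibliography}
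\end{document}
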